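# THE BEST USE OF THE RESIDUAL TOLERANCE IN AN INEXACT PRIMAL-DUAL INTERIOR POINT METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An inexact interior point method may accept any Newton residual of norm at most $\eta\,x^Tz$. We ask how few iterations it needs when these residuals are chosen as well as possible. We consider the long-step method with a fixed centering parameter and a common primal and dual step length, started on the central path of a worst problem with $n$ variables. To reduce the gap by a factor $\epsilon$ it needs $\Theta(\min\{n,1/\eta\}\ln(1/\epsilon))$ iterations, provided $\ln(1/\epsilon)$ lies between a constant and a small multiple of $\min\{\sqrt n,1/\eta\}$. This holds for the $\ell_1$ norm in the wide neighborhood and for every $\ell_p$ norm in the symmetric neighborhood. For $\eta\le n^{-1/2}$ the bound is attained with one linear system per iteration. For larger $\eta$ our directions require the solution of nonlinear equations.

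**KEYWORDS:** inexact Newton method, forcing term, interior point algorithm, iteration complexity, lower bound.

**MSC:** 90C51, 90C05, 49M15.

## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix of rank $m$. We study the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}. \tag{1.1}$$

Its optimal solutions are the zeros with $x,z\ge 0$ of

$$F(x,y,z)=(Ax-b,\ A^Ty+z-c,\ XZe),$$

where $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $e=(1,\dots,1)^T$. An inexact interior point method solves a perturbed Newton equation for $F$ up to a residual $r$, subject to a termination rule such as

$$\|r\|_p\le\eta\,x^Tz. \tag{1.2}$$

Bellavia [1] related this rule to the inexact Newton theory of [2]. Baryamureeba, Steihaug and El Ghami [3] examined it for the algorithm of Kojima, Megiddo and Mizuno [4]. They noted that a forcing term below one permits $\eta$ of order $1$, $n^{-1/2}$ and $n^{-1}$ for $p=1$, $2$ and $\infty$, respectively.

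The residual is normally regarded as a loss to be contained. Mizuno and Jarre [5] retain the bound $O(n^2\ln(1/\epsilon))$ for an inexact infeasible method. Gondzio [6] retains $O(n\ln(1/\epsilon))$ for an inexact feasible long-step method. Yet (1.2) also gives freedom to choose a direction, and other directions can be better than Newton's. Ai and Zhang [7] obtain $O(\sqrt n\ln(1/\epsilon))$ iterations by changing the right-hand side, and the preprint [8] obtains a logarithmic number by nonlinear recentering. This suggests a question: *how many iterations can be saved within a given tolerance $\eta$?*

For a fixed centering parameter, a common step length and a central starting point, we show that the optimal number of iterations is of order $\min\{n,1/\eta\}\ln(1/\epsilon)$ on a worst problem. Theorem 2.1 specifies the neighborhoods and the range of $\epsilon$. In the symmetric neighborhood, the three tolerances of [3] thus correspond to $\Theta(1)$, $\Theta(\sqrt n)$ and $\Theta(n)$ iterations for a fixed, sufficiently large reduction of the gap.

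The closest earlier lower bound that we know in the literature is due to Todd and Ye [9]. They show that a class of long-step methods with exact directions can need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Deza et al. [10] and Allamigeon et al. [11] obtain lower bounds from the turns of the central path. Such geometric bounds do not depend on how the directions are computed, so they cannot detect $\eta$.

Several ingredients of our proofs are borrowed. The upper bound follows targets in the space of complementarity products, as in [12], and estimates the second-order term through its positive part, as in [6, 13]. The lower bound uses a polygonal approximation of a curve, as in Powell's example [14], and repeated constraints, as in [10].

### 1.1. Overview and Notation

Section 2 states the algorithm and the main result. Section 3 proves the upper and lower bounds, and Section 4 discusses their scope.

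We write $g=x^Tz$, $w=XZe$, $\xi=b-Ax$ and $\zeta=c-A^Ty-z$. Superscripts count iterations. Within a single iteration we omit them and mark the new iterate by a prime. The parameters $0<\beta_1<\beta_2<1$ and $0<\gamma<1$ are fixed. The letter $C$ denotes positive constants, not always the same, that depend only on these three parameters. We put $1/0=\infty$.

## 2. THE INEXACT ALGORITHM AND THE MAIN RESULT

For $\gamma_p,\gamma_d>0$ define the wide and the symmetric neighborhood by

$$\begin{aligned}
\mathcal N&=\{(x,y,z): x,z>0,\ \ w\ge(\gamma g/n)e,\ \ g\ge\gamma_p\|\xi\|,\ \ g\ge\gamma_d\|\zeta\|\},\\
\mathcal N_S&=\{(x,y,z)\in\mathcal N: w\le (g/(\gamma n))e\}.
\end{aligned}$$

We treat two settings.

- **(A)** The neighborhood is $\mathcal N$, and $p=1$.
- **(B)** The neighborhood is $\mathcal N_S$, and $1\le p\le\infty$.

**Algorithm 2.1.** *Inexact Long-Step Algorithm*

Step 1. Take $(x^0,y^0,z^0)$ in the neighborhood and put $k=0$.

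Step 2. Stop if $g^k\le\epsilon g^0$.

Step 3. Put $\mu^k=\beta_1g^k/n$. Choose a direction with

$$A\Delta x=\xi^k+\bar r,\qquad A^T\Delta y+\Delta z=\zeta^k+\hat r,\qquad Z^k\Delta x+X^k\Delta z=\mu^ke-w^k+\tilde r,$$

where $\|(\bar r,\hat r,\tilde r)\|_p\le\eta g^k$.

Step 4. Move along this direction with a step length $\alpha^k\in(0,1]$ such that the new iterate lies in the neighborhood and

$$g^{k+1}\le(1-\alpha^k(1-\beta_2))g^k. \tag{2.1}$$

Step 5. Replace $k$ by $k+1$ and return to Step 2.

This is the scheme of [3, 4] with a common step length and with residuals allowed in all three equations, as in [3, (2.8)]. Those papers also keep the segment between iterates in the wide neighborhood, and waive an infeasibility bound once that infeasibility is small. Neither difference affects our result. The segments of Theorem 3.1 lie in $\mathcal N$, and the lower bound does not use the infeasibility bounds.

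For a given problem and starting point, minimize the number of iterations over all choices in Steps 3 and 4. Let $K^*(n,\eta,\epsilon)$ be the supremum of this minimum over all problems with $n$ variables and all starting points on their central paths.

**Theorem 2.1.** *There are constants $c_0,C_0>0$ such that, in both settings, for $0\le\eta\le1$ and*

$$C_0\le\ln(1/\epsilon)\le c_0\min\{\sqrt n,1/\eta\}, \tag{2.2}$$

*we have*

$$K^*(n,\eta,\epsilon)=\Theta\big(\min\{n,1/\eta\}\ln(1/\epsilon)\big).$$

*All constants depend only on $\beta_1,\beta_2,\gamma$. The upper bound holds for every $0<\epsilon\le1/2$.*

Since $\|F\|_p\ge g\,n^{1/p-1}$, Step 3 gives an inexact Newton direction for $F$ with forcing term $\beta_1+\eta n^{1-1/p}$. Fixing this term gives the following consequence.

**Corollary 2.1.** *In setting (B), fix $p$, a sufficiently small $\epsilon$ and $\bar\eta\in(0,1-\beta_1)$. If $\eta=\bar\eta\,n^{1/p-1}$, then $K^*=\Theta(n^{1-1/p})$ as $n\to\infty$.*

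We shall use a few elementary facts about one step. Put

$$\rho=Z(x'-x)+X(z'-z),\qquad d_i=(x_i'-x_i)(z_i'-z_i).$$

Then $w'=w+\rho+d$, and the last equation of Step 3 becomes

$$\rho=\alpha(\mu e-w+\tilde r). \tag{2.3}$$

The inequality $2w_i+\rho_i=x_iz_i'+x_i'z_i\ge2\sqrt{w_iw_i'}$ gives

$$d_i\le\frac{\rho_i^2}{4w_i},\qquad d_i\le\big(\sqrt{w_i'}-\sqrt{w_i}\big)^2. \tag{2.4}$$

At the fraction $\theta\in[0,1]$ of the step, the vector of products is

$$(1-\theta)w+\theta w'-\theta(1-\theta)d=(1-\theta^2)w+\theta(1-\theta)\rho+\theta^2w'. \tag{2.5}$$

## 3. ITERATION BOUNDS

### 3.1. Upper Bounds

The first result allows infeasible starting points and does not require strict feasibility of (1.1). For an optimal solution $(x^*,y^*,z^*)$ put

$$\chi=\big((x^*)^Tz+(z^*)^Tx\big)/g\ \ge0.$$

At feasible points $\chi=1$. At the customary starting point $x=z=\varrho e$, with $\varrho\ge\|x^*+z^*\|_\infty$, we have $\chi\le1$.

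**Theorem 3.1.** *Suppose (1.1) has an optimal solution, $0<\eta\le1$ and $0<\epsilon\le1/2$. In either setting, from every starting point in the neighborhood there is a run with $\bar r=\hat r=0$ and $\|\tilde r\|_1\le\eta g$ that stops within*

$$C\eta^{-1}\big(\chi^0+\ln(1/\epsilon)\big)$$

*iterations. All its segments lie in $\mathcal N$.*

**Proof:** At the cost of a constant factor, assume $\eta\le\min\{\beta_2-\beta_1,\ \beta_1(1-\gamma)/2\}$.

For a strictly feasible pair of linear programs, each positive vector equals $XZe$ at exactly one strictly feasible point (see [12]). Hence for $0\le\alpha<1$ there is a unique point with $x',z'>0$ and

$$\xi'=(1-\alpha)\xi,\qquad\zeta'=(1-\alpha)\zeta,\qquad w'=(1-\alpha)w+\alpha\mu e. \tag{3.1}$$

Indeed, $(1-\alpha)(x,y,z)+\alpha(x^*,y^*,z^*)$ is strictly feasible for the first two equations. As $F'$ is nonsingular, the solution is smooth in $\alpha$. In particular $d=O(\alpha^2)$ as $\alpha\to0$.

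Take the displacement divided by $\alpha$ as the direction. Its residuals are $\bar r=\hat r=0$ and $\tilde r=-d/\alpha$. By (2.4),

$$d_i\le\frac{\alpha^2(\mu-w_i)^2}{w_i}\le\alpha^2\Big(w_i+\frac g{\gamma n}\Big). \tag{3.2}$$

Summing the positive parts gives

$$e^Td\le2\alpha^2g/\gamma,\qquad\|d\|_1\le4\alpha^2g/\gamma-e^Td. \tag{3.3}$$

Let $\bar\alpha=\gamma\eta/8$. If $\|d\|_1\le\alpha\eta g$ at $\alpha=\bar\alpha$, take this step and call it *long*. Otherwise, by continuity, there is an $\alpha\in(0,\bar\alpha)$ with $\|d\|_1=\alpha\eta g$. Take that step and call it *short*.

We check admissibility. At the fraction $\theta$ of the step put $\tau=\theta\alpha$. By (2.5), the gap there lies between $(1-\tau+\tau(\beta_1-\eta))g$ and $(1-\tau+\tau(\beta_1+\eta))g$. By (2.5) and (3.2), each product is at least

$$\big(\gamma(1-\tau)+\tau(\beta_1-\eta/4)\big)g/n.$$

The restriction on $\eta$ now gives (2.1) and places the whole segment in $\mathcal N$. Moreover $nw'/g'$ is a convex combination of $nw/g$ and $e$, so an iterate in $\mathcal N_S$ is followed by one in $\mathcal N_S$.

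It remains to count the steps. The point reached by a unit step satisfies the linear equations of (1.1). Therefore $(x+\Delta x-x^*)^T(z+\Delta z-z^*)=0$, that is,

$$(x^*)^T(z+\Delta z)+(z^*)^T(x+\Delta x)=\beta_1g+(1-\alpha)e^Td/\alpha^2.$$

With $\psi=(1-\alpha)/(1-\alpha+\alpha\beta_1)\in[1-\alpha,1]$, it follows that

$$\chi'=\psi\chi+1-\psi+\psi\frac{e^Td}{\alpha g}\le\chi+\alpha+\psi\frac{e^Td}{\alpha g}.$$

By (3.3), a long step has $\chi'\le\chi+\eta/2$. A short step has $e^Td\le-\alpha\eta g/2$, and so $\chi'\le\chi-\eta/4$. The number of long steps is $K_1\le1+\ln(1/\epsilon)/((1-\beta_1)\bar\alpha)$. Since $\chi\ge0$, there are at most $4\chi^0/\eta+2K_1$ short steps. ∎

For small $\eta$ the nonlinear system (3.1) can be avoided. The second construction in the next proof is the classical short-step method [15], read as an inexact long-step method.

**Proposition 3.1.** *Let $0\le\eta\le n^{-1/2}$ and $0<\epsilon\le1/2$, and start on the central path. There is a run, admissible in both settings, that solves one linear system per iteration and stops within $C\min\{n,1/\eta\}\ln(1/\epsilon)$ iterations.*

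**Proof:** We keep $\bar r=\hat r=0$. Then $e^Td=0$, and (2.4) gives $\|d\|_1\le\frac12\sum_i\rho_i^2/w_i$.

If $\eta\le1/n$, take $\tilde r=0$. Then $\|d\|_1\le\alpha^2g/\gamma$, and the step length $\alpha=\beta_1\gamma(1-\gamma)/n$ preserves $\mathcal N_S$.

Otherwise put $\alpha=(1-\gamma)\eta/4$, $\tau=\alpha\eta n\le(1-\gamma)/4$ and $\bar g=g/n$. We maintain $\|w-\bar ge\|_1\le\tau\bar g$, which implies membership in $\mathcal N_S$. The residual $\tilde r=(1-\alpha)(\bar ge-w)/\alpha$ then has $\|\tilde r\|_1\le\eta g$. It gives $g'=(1-\alpha+\alpha\beta_1)g$ and $\rho=\bar g'e-w$. Hence

$$\|w'-\bar g'e\|_1=\|d\|_1\le\frac{\tau^2+n\alpha^2}{2(1-\tau)}\,\bar g\le\frac{\tau\bar g}3\le\tau\bar g'.$$

In both cases each step multiplies the gap by $1-\alpha(1-\beta_1)$. ∎

Theorem 3.1 and Proposition 3.1 prove the upper bound in Theorem 2.1.

### 3.2. A Difficult Problem

We construct a problem with many blocks, each containing a variable that must oscillate between values near $1$ and near $2$. A fast oscillation depletes the complementarity product of that variable. The residuals can prevent this only in a small proportion of the blocks.

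Put $T=\ln(1/\epsilon)$. Let $\kappa>0$ be small in terms of $\beta_1,\beta_2,\gamma$. The constants $C$ below do not depend on $\kappa$. After fixing $\kappa$, we take $C_0$ large and $c_0$ small.

Let $q$ be the least positive integer with $\eta\sqrt{n/q}\le\kappa^2/8$, and set

$$\nu=n/q,\qquad\delta=\frac{\kappa}{1+\eta\nu},\qquad h=2\lfloor\kappa\delta\sqrt\nu\rfloor.$$

If $q>1$, then $\eta\sqrt\nu>\kappa^2/12$. Thus (2.2) gives $\sqrt\nu\ge\kappa^2T/(12c_0)$ for every $q$, and $\sqrt\nu/T$ is as large as we please. In particular

$$\eta\le\kappa,\qquad\eta^2\nu\le\kappa,\qquad h\ge8,\qquad\kappa\delta\sqrt\nu\le h\le2\kappa\delta\sqrt\nu. \tag{3.4}$$

If $q>1$, we also have $h\le24$ and $\eta\nu\ge1$.

Let $M$ be the least integer with $(1+\delta)^{-(M-1)}\le\kappa\sqrt\epsilon$. Put $\lambda_l=(1+\delta)^{-l}$ for $0\le l<M$, and $\lambda_M=0$. For $1\le l\le M$ and $0\le j\le h$ define

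$$a_{lj}=\lambda_l+\frac jh(\lambda_{l-1}-\lambda_l),\qquad\sigma_j=\begin{cases}1,&j\text{ even},\\2,&j\text{ odd}.\end{cases}$$

The problem is

$$\begin{array}{ll}
\text{minimize}&P=\frac12\sum_{l,j}(a_{lj}^2-\lambda_l^2)x_{lj}\\[3pt]
\text{subject to:}&\sum_jx_{lj}=1,\quad v_l=\sum_j\sigma_jx_{lj}\quad(1\le l\le M),\\[3pt]
&s=\sum_{l,j}(a_{lj}-\lambda_l)x_{lj},\qquad x_{lj},\,v_l,\,s\ge0.
\end{array} \tag{3.5}$$

*Block $l$* consists of $x_{l0},\dots,x_{lh}$ and $v_l$. The number of block variables is $N=M(h+2)\le CT\sqrt\nu\le\kappa\nu$.

Denote the dual slacks of $x_{lj},v_l,s$ by $z_{lj},\omega_l,t$. The dual equations give

$$z_{lj}=\tfrac12(t-a_{lj})^2-\sigma_j\omega_l+\pi_l, \tag{3.6}$$

where $\pi_l$ is free and independent of $j$. The constraint matrix has full row rank, and both problems are strictly feasible. The optimal value is zero, and $1\le v_l\le2$ at every feasible point.

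Write $D=-b^Ty$. At dual feasible points $D\ge0$. Any primal feasible point and any dual feasible point have gap $P+D$.

**Lemma 3.1.** *Primal feasible points satisfy $s\le\sqrt{2P}$. Dual feasible points with $D\le1/2$ satisfy $t\le1$ and $t\le(1+\delta)\sqrt{2D}+\kappa\sqrt\epsilon$.*

**Proof:** Let $\bar a_l=\sum_ja_{lj}x_{lj}$. The set $U=\bigcup_l[\lambda_l,\bar a_l]$ has measure $s$. By convexity, $P\ge\int_U\tau\,d\tau\ge s^2/2$.

For $a=\lambda_i$ with $i<M$, set $x_{lh}=1$ when $l>i$ and $x_{l0}=1$ when $l\le i$. This feasible point has $s=a$ and $P=a^2/2$, so $at\le a^2/2+D$. Take the smallest such $a$ with $a\ge\sqrt{2D}$. Then $t\le a\le1$ and $a\le\max\{(1+\delta)\sqrt{2D},\lambda_{M-1}\}$. ∎

**Lemma 3.2.** *Let $l<M$. Consider a primal-dual feasible point at which all products of block $l$ are at most $\lambda_l^2/(400\kappa^2\nu)$. If $t=a_{lj}$, or if $j=h$ and $t\ge a_{lh}$, then $x_{lj}\ge7/8$ and $|v_l-\sigma_j|\le1/8$.*

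**Proof:** Let $H=\delta\lambda_l/h$ be the spacing of the $a_{lj}$. By (3.4) the products are at most $H^2/100$, and so $\omega_l\le H^2/100$. For $i\ne j$, (3.6) yields

$$z_{li}\ge z_{li}-z_{lj}\ge0.49\,(i-j)^2H^2.$$

Hence $\sum_{i\ne j}x_{li}\le\frac2{49}\sum_{i\ge1}i^{-2}<\frac18$. ∎

We now bring the number of variables to $n$. In setting (A), take $q$ copies of each block column, with its cost. In setting (B), take one copy. Fill the remaining positions, of which there are at least $n/2$, with copies of the column of $s$. Start at the central point with $g^0=1/2$.

### 3.3. The Lower Bound

We first treat *feasible runs*, in a sense that is closed under limits. Their iterates, numbered $0,\dots,K$, are feasible and satisfy the product bounds of the neighborhood. Their steps satisfy (2.1) and (2.3), with $\alpha\in[0,1]$ and $\|\tilde r\|_p\le\eta g$. The index $K$ is the first with $g^K\le\epsilon/2$. Only the last iterate can have zero components.

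Copies of a column have equal dual slacks. We add their primal variables, their products and their equations (2.3), and so regard the run as one on (3.5). For a block variable $i$, let $r_i$ be the summed residual. Put

$$u=g/\nu,\qquad f_i=\alpha|r_i|/u,\qquad f=\alpha\eta\nu.$$

Then the block variables satisfy

$$\begin{array}{ll}
\text{in (A):}&\rho_i=\alpha(\beta_1u-w_i+r_i),\qquad w_i\ge\gamma u,\qquad\sum_if_i\le f;\\[3pt]
\text{in (B):}&\rho_i=\alpha(\beta_1u/q-w_i+r_i),\qquad\gamma u/q\le w_i\le u/\gamma,\qquad f_i\le f.
\end{array} \tag{3.7}$$

In both settings $st\ge\gamma g/2$, and $s^0t^0\ge1/4$. Lemma 3.1 therefore gives

$$g\le8t^2/\gamma^2,\qquad t^0\ge1/4,\qquad t^K\le2\sqrt\epsilon. \tag{3.8}$$

By (2.1), $\sum_{k<K}\alpha^k\le1+T/(1-\beta_2)$. Since $1+\eta\nu=\kappa/\delta$,

$$\sum_{k<K}(\alpha^k+f^k)+\sum_{k<K-1}\ln\frac{g^k}{g^{k+1}}\le C\kappa T/\delta. \tag{3.9}$$

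The neighborhood in (A) does not bound the products from above by a multiple of $u$. The next lemma supplies such a bound for variables that receive little residual.

**Lemma 3.3.** *In setting (A), every step has $g'\ge g/4$. If a block variable $i$ satisfies $\sum_kf_i^k\le1$, then $w_i^k\le Cu^k$ for all $k$.*

**Proof:** Put $\Gamma=2+1/\gamma$, $E_i=\max\{w_i/u-\Gamma,0\}$ and $E=\sum_iE_i$. All sums over $i$ run over block variables. Initially $E=0$. We prove by induction that

$$E\le16\kappa\nu/(\beta_1\gamma)\qquad\text{and}\qquad\alpha\le\beta_1.$$

Suppose the bound on $E$ holds at the current iterate. Then $\sum_iw_i\le(\Gamma N+E)u\le C\kappa g$ and $\sum_i\rho_i\le(N+\eta\nu)u\le2\kappa g$. Consequently

$$g+g'-st'-s't=\sum_i(x_iz_i'+x_i'z_i)=\sum_i(2w_i+\rho_i)\le C\kappa g.$$

Lemma 3.1, the bound $\epsilon<2g$ and the Cauchy–Schwarz inequality give

$$st'+s't\le2(1+\delta)\big(\sqrt{PD'}+\sqrt{P'D}\big)+4\kappa g\le2\sqrt{gg'}+6\kappa g.$$

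Thus $(\sqrt g-\sqrt{g'})^2\le C\kappa g$. By (2.1), $\alpha\le C\sqrt\kappa\le\beta_1$.

Let $Q=(1-\alpha/2)^2$. Since $\alpha\le\beta_1$ and $\eta\le\kappa\le\beta_1/4$, feasibility gives

$$u'\ge(1-\alpha+\alpha\beta_1-\alpha\eta)u\ge(Q+\alpha\beta_1/2)u\ge u/4.$$

By (2.4) and (3.7),

$$w_i'\le\frac{(2w_i+\rho_i)^2}{4w_i}\le Qw_i+\Gamma\frac{\alpha\beta_1}2u+\Big(f_i+\frac{f_i^2}\gamma\Big)u.$$

Subtract $\Gamma u'$ and divide by $u'$. As $Q+\alpha\beta_1/2\le1$, we obtain

$$E_i'\le(1-\alpha\beta_1/2)E_i+4(f_i+f_i^2/\gamma). \tag{3.10}$$

By (3.4), both $\sum_if_i$ and $\sum_if_i^2$ are at most $\alpha\kappa\nu$. Hence $E'\le(1-\alpha\beta_1/2)E+8\alpha\kappa\nu/\gamma$, which completes the induction. Finally, if $\sum_kf_i^k\le1$, then (3.10) gives $E_i^k\le8/\gamma$. ∎

In (B) a single residual can affect every block, so we need to limit how far one step can move $t$.

**Lemma 3.4.** *In setting (B), every step has $t'\ge(1-C\delta(1+f))t\ge t/2$.*

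**Proof:** Before termination, $\gamma\sqrt\epsilon/4\le t\le1$. For small $\kappa$ there is therefore an $l<M$ with $\lambda_{l-1}\le t\le(1+\delta)\lambda_{l-1}$. By (3.7) and (3.8), the products of block $l$ are at most $u/\gamma\le C\lambda_l^2/\nu$. Lemma 3.2 gives $x_{lh}\ge7/8$.

Since $h$ is even, (3.6) gives $z_{lh}'\ge z_{lh}'-z_{l0}'\ge\delta\lambda_l(\lambda_l-t')$. Hence

$$\tfrac78\,\delta\lambda_l(\lambda_l-t')\le x_{lh}z_{lh}'\le2w_{lh}+\rho_{lh}\le C(1+f)\lambda_l^2/\nu.$$

The first inequality of the lemma follows from $\delta^2\nu\ge1$ and $\lambda_l\ge(1-2\delta)t$. The second follows from $\delta(1+f)\le\kappa$. ∎

**Proposition 3.2.** *In either setting, every feasible run has $K\ge(\kappa^3/C)\min\{n,1/\eta\}\,T$.*

**Proof:** For $2\sqrt\epsilon\le a<1/4$, let $k(a)$ be the first $k$ with $t^{k+1}\le a$. It exists by (3.8), and $t^{k(a)}>a$.

Consider the blocks with $2\sqrt\epsilon\le\lambda_l$ and $\lambda_{l-1}<1/4$. For large $C_0$ there are at least $T/(4\delta)$ of them. Call $k(\lambda_{l-1})$ and $k(\lambda_l)$ the *end steps* of block $l$, and put

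$$I_l=\{k:k(\lambda_{l-1})<k<k(\lambda_l)\}.$$

These sets are disjoint and do not contain $K-1$. Call block $l$ *good* if it satisfies both of the following conditions.

1. $\sum_{k\in I_l}\big(\alpha^k+f^k+\ln(g^k/g^{k+1})\big)\le1$.
2. In (A), each variable $i$ of the block has $\sum_{k<K}f_i^k\le1$. In (B), both end steps have $f^k\le1$.

By (3.9), condition 1 fails for at most $C\kappa T/\delta$ blocks. In (A) the same holds for condition 2, because $\sum_if_i^k\le f^k$. In (B), Lemma 3.4 shows that a step with $f^k>1$ is an end step of at most $Cf^k$ blocks, so the same bound holds again. For small $\kappa$, at least $T/(8\delta)$ blocks are good.

Fix a good block $l$ and an index $j$, and let $k=k(a_{lj})$. Each variable of the block has $w_i^k,w_i^{k+1}\le Cu^k$, by Lemma 3.3 in (A) and by (3.7) in (B). It also has $\rho_i^k\le2u^k$. By (2.5), its product is at most $Cu^k$ throughout step $k$. Moreover, (3.8) and Lemma 3.3 or 3.4 give

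$$g^k\le C(t^{k+1})^2\le C\lambda_l^2.$$

For small $\kappa$, Lemma 3.2 thus applies at the point of this step where $t=a_{lj}$. There $|v_l-\sigma_j|\le1/8$.

These points are visited in the order $j=h,h-1,\dots,0$. Hence the total variation of $v_l$ over $I_l$ and the end steps is at least $3h/4$. On each step $v_l$ is affine and changes by at most $1$. It follows that

$$\sum_{k\in I_l}|v_l^{k+1}-v_l^k|\ge3h/4-2\ge h/2. \tag{3.11}$$

We claim that $|I_l|\ge h^2/C$. For $q>1$ this follows from (3.11), since $h\le24$.

Let $q=1$, and let $i$ be the index of $v_l$. In both settings $\gamma u\le w_i=v_l\omega_l\le Cu$. Apply the inequality $\ln(1+\tau)\le\tau-\tau^2/4$, valid for $-1<\tau\le1$, to the relative change of $v_l$. Apply $\ln(1+\tau)\le\tau$ to that of $\omega_l$. For each step in $I_l$ this gives

$$\ln\frac{w_i'}{w_i}\le\frac{\rho_i}{w_i}-\frac{(v_l'-v_l)^2}{16}\le\frac{\alpha+f}\gamma-\frac{(v_l'-v_l)^2}{16}.$$

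Sum over $I_l$. The left side telescopes, and condition 1 and the bounds on $w_i/u$ yield

$$\sum_{k\in I_l}(v_l^{k+1}-v_l^k)^2\le C.$$

The claim now follows from (3.11) and the Cauchy–Schwarz inequality.

Adding over the good blocks and using (3.4), we obtain

$$K\ge\frac{Th^2}{C\delta}\ge\frac{\kappa^3}C\,\frac{\nu}{1+\eta\nu}\,T.$$

Either $\nu=n$ or $\eta\nu\ge1$. In both cases $\nu/(1+\eta\nu)\ge\frac12\min\{n,1/\eta\}$. ∎

**Proof of Theorem 2.1:** It remains to allow the residuals $\bar r$ and $\hat r$ in the lower bound. Replace the data $(A,b,c)$ of the constructed problem by $(R^2A,Rb,Rc)$. The map $(x,y,z)\mapsto(x/R,y/R,Rz)$ takes points of the original problem to points of the scaled one. It preserves products and multiplies infeasibilities by $R$.

Suppose that for arbitrarily large $R$ the scaled problem has a run, from its central point with gap $1/2$, that is shorter than the bound of Proposition 3.2. Map these runs back to the original problem. Their residuals $\bar r,\hat r$ are $O(1/R)$. Since $\xi'=(1-\alpha)\xi-\alpha\bar r$ and $\zeta'=(1-\alpha)\zeta-\alpha\hat r$, so are all their infeasibilities. At each iterate

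$$(x-x^0)^T(z-z^0)=\xi^T(y-y^0)-\zeta^T(x-x^0).$$

As $A$ has full row rank, $\|y\|=O(1+\|z\|)$. Therefore

$$(x^0)^Tz+(z^0)^Tx\le2g^0+O(1/R)(1+\|x\|+\|z\|),$$

and the iterates are bounded as $R\to\infty$.

Pass to a subsequence along which the number of steps is constant and all iterates, step lengths and residuals $\tilde r$ converge. Truncate the limit at its first iterate with gap at most $\epsilon/2$. The result is a feasible run that contradicts Proposition 3.2. Hence the lower bound holds for the scaled problem when $R$ is large. ∎

## 4. CONCLUDING REMARKS

Under the hypotheses of Theorem 2.1, a tolerance $\eta=O(1/n)$ cannot improve the order of the worst-case iteration count. A larger tolerance can improve it by a factor of order $\eta n$, and by no more. The lower bound covers every corrector, inner solver and rule for the common step length that complies with Algorithm 2.1, even one that knows the optimal solution. In the symmetric neighborhood, $\ell_1$ is the only $\ell_p$ norm for which a fixed forcing term permits a count independent of $n$.

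The upper bounds concern well-chosen residuals. They do not assert convergence for every residual that passes (1.2). For $\eta>n^{-1/2}$ they count outer iterations only, and do not include the work of solving (3.1). We have not determined the optimal count for separate primal and dual step lengths, or for $p>1$ in the one-sided neighborhood.
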